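# A universal cyclic control for block-iterative algorithms for the linear feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rate of convergence of the block-iterative scheme of Censor and Elfving [*SIAM J. Matrix Anal. Appl.*, 24 (2002), pp. 40–58] for consistent systems of $m$ linear inequalities divided into $T$ blocks. Let $\sigma$ be the inverse square of the Hoffman constant of the normalized system. In $T$ steps the ordinary cyclic control may lower the logarithm of the error by only $O(\sigma/T^2)$, whereas random selection of blocks achieves the order $\sigma$ in the mean. We prove that there is a list of $O(Tm^3\ln m)$ block indices, depending only on $m$ and $T$, whose cyclic repetition achieves (i) the optimal order $\sigma$ for all systems of rank $r$ with $\sigma\le 1/(r\ln m)$, and (ii) the order $\sigma/\ln^2m$ for all systems with blocks of bounded size, however they are conditioned. These bounds are deterministic. They hold for every starting point and every sequence of relaxation parameters that is admissible with a fixed margin. The list is obtained by counting, and an explicit nonperiodic control has the same rates asymptotically. For one-row blocks, a list with property (ii) must have length at least of order $m^2/\ln^2m$.

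**Key words.** block-iterative algorithms, linear feasibility problem, control sequence, rate of convergence, component averaging, derandomization

**AMS subject classifications.** 90C25, 65F10

## 1. Introduction

Censor and Elfving [6] brought component averaging (CAV), its block version BICAV, and a simplified form of SART into one scheme for linear inequalities. Their main result [6, Theorem 4.1] states that, for a consistent system, the iterates converge to a solution under cyclic or approximately remotest block control. It gives no rate.

The rate depends strongly on the control. Linear convergence of projection methods under cyclic and intermittent controls is classical; see Bauschke and Borwein [4]. Mandel [10] found an asymptotically tight estimate for the cyclic relaxation method and improved it by strong underrelaxation. Much better worst-case estimates hold in expectation for randomly selected constraints; see Strohmer and Vershynin [15], Leventhal and Lewis [9], and Necoara and Nedić [11]. For equations, Oswald and Zhou [13] studied reorderings, and Yu and Diakonikolas [17] gave tight bounds for the cyclic order. Sun and Ye [16] showed that every fixed permutation of $T$ equations can be slower than random selection by a factor of order $T^2$, and asked whether some deterministic rule avoids this loss.

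We address the corresponding question for inequalities, with all the weight matrices and relaxation parameters allowed in [6]. Since blocks may share rows in [6], a cyclic control may run through a list in which each block appears many times. We show that one such list, chosen without seeing the data, attains the randomized rate up to a constant for ill-conditioned systems, and up to a factor of order $\ln^2m$ for all systems with blocks of bounded size.

For equations with fixed relaxation parameters, a list of blocks acts on the error as one matrix, whose norm controls all starting points at once. Here the steps are nonlinear, and for nondiagonal weights they can be discontinuous. Moreover, the system, the starting point, and the relaxation parameters may all be chosen after the list is known. We therefore compare each slowly converging run with an auxiliary run drawn from a finite family.

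Several ingredients are borrowed. Obtaining a universal sequence by a union bound goes back to Adleman [1] and Aleliunas et al. [2]. Lemma 4.2 is related to the stability estimate for subgradient steps of Bassily et al. [3]. Proposition 4.5 uses the perceptron argument of Novikoff [12] as a counting device, as did Zhang [18].

## 2. The block-iterative scheme: Motivation and review

Consider the system $Ax\le b$, where $A\in\mathbb R^{m\times n}$ has rank $r$ and nonzero rows $a^i$, and let $L$ be its solution set. The row indices are divided into nonempty blocks $B_1,\dots,B_T$, with $T\ge2$. A row that belongs to several blocks is counted once for each, so that the blocks partition $\{1,\dots,m\}$. Let $A_t$ and $b^t$ be the parts of $A$ and $b$ indexed by $B_t$.

Each block has a symmetric positive definite weight matrix $M_t$ with nonnegative entries. Let $D_t(x)$ be the diagonal matrix with entry 1 for the rows of $B_t$ violated by $x$ and 0 for the others. Put $M_t(x)=D_t(x)M_tD_t(x)$.

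**ALGORITHM 2.1** (see [6, Algorithm 4.1]).
**Initialization:** *Choose any $x^0\in\mathbb R^n$.*
**Iterative Step:** *With the block index $t(k)$ and the relaxation parameter $\lambda_k>0$, set*

$$x^{k+1}=x^k+\lambda_kA_{t(k)}^{\top}M_{t(k)}(x^k)\big(b^{t(k)}-A_{t(k)}x^k\big).$$

Write $\rho_t(x)$ for the spectral radius of $A_t^\top M_t(x)A_t$.

**ASSUMPTION 2.1.** *The set $L$ is nonempty, the weights satisfy*

$$\rho_t(x)\le1\quad\text{for all }t\text{ and }x,\tag{2.1}$$

*and, for some $\epsilon\in(0,1]$ and all $k$,*

$$\epsilon\le\lambda_k\le1/\epsilon,\qquad \lambda_k\,\rho_{t(k)}(x^k)\le2-\epsilon.\tag{2.2}$$

Condition (2.1) and the bound $\lambda_k\le1/\epsilon$ do not appear in [6, Theorem 4.1], but they only fix a normalization. Multiplying all $M_t$ by a constant and dividing all $\lambda_k$ by it leaves the iterates unchanged. Also, $\lambda_k$ is immaterial when no row of the block is violated, and otherwise $\rho_{t(k)}(x^k)$ takes one of finitely many positive values. Hence every sequence covered by that theorem satisfies Assumption 2.1, possibly with a smaller $\epsilon$.

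Let $\|\cdot\|$ be the Euclidean norm and $\|v\|_M^2=\langle v,Mv\rangle$. We measure the violation of a block by

$$\phi_t(x)=\|(A_tx-b^t)_+\|_{M_t},\qquad \chi_t(x)=\max_{i\in B_t}\sqrt{(M_t)_{ii}}\,\big(\langle a^i,x\rangle-b_i\big)_+ .$$

Since $M_t$ has nonnegative entries, $\chi_t\le\phi_t$. Define

$$\sigma=\inf_{x\notin L}\frac{\sum_t\phi_t(x)^2}{d(x,L)^2},\qquad \tau=\inf_{x\notin L}\frac{\sum_t\chi_t(x)^2}{d(x,L)^2}.$$

Hoffman's theorem [8] states that $d(x,L)$ is at most a constant times $\|(Ax-b)_+\|$, so both numbers are positive. If every block has at most $\beta$ rows, then

$$\sigma/\beta^2\le\tau\le\sigma,\qquad\text{and}\qquad \tau\ge\sigma/\beta\ \text{ for diagonal weights}.\tag{2.3}$$

We abbreviate

$$d_k=d(x^k,L),\qquad s_k=\max\{1,\lambda_k\}\,\phi_{t(k)}(x^k).$$

The following lemma recasts the computation in [6, Proposition 5.2].

**LEMMA 2.1.** *Under* (2.1)*, each $\phi_t$ is convex and $1$-Lipschitz, and*

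$$x^{k+1}=x^k-\lambda_k\phi_{t(k)}(x^k)g^k,$$

*where $g^k$ is a subgradient of $\phi_{t(k)}$ at $x^k$. In particular, $\|x^{k+1}-x^k\|\le s_k$. Under Assumption* 2.1*,*

$$d_{k+1}^2\le d_k^2-\epsilon^2s_k^2,\qquad \|x^j-x^k\|\le2d_k\quad(j\ge k).\tag{2.4}$$

*Proof.* Fix $t$ and $x$, and let $v=(A_tx-b^t)_+$. If $v=0$, take $g=0$. Otherwise put $u=D_t(x)M_tv/\phi_t(x)\ge0$ and $g=A_t^\top u$. Then $\langle u,A_tx-b^t\rangle=\phi_t(x)$. For any $z$, with $v'=(A_tz-b^t)_+$,

$$\langle u,A_tz-b^t\rangle\le\langle u,v'\rangle\le\langle M_tv,v'\rangle/\phi_t(x)\le\phi_t(z).$$

Thus $g$ is a subgradient at $x$. From $u=M_t(x)v/\phi_t(x)$ and $\phi_t(x)^2=\langle v,M_t(x)v\rangle$ we get $\|g\|^2\le\rho_t(x)\le1$. This proves the first assertions.

For $z\in L$, the subgradient inequality and (2.2) give

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\epsilon\lambda_k\phi_{t(k)}(x^k)^2\le\|x^k-z\|^2-\epsilon^2s_k^2.$$

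Taking for $z$ the projection of $x^k$ onto $L$ yields both parts of (2.4). ∎

The lemma also shows that $\phi_t(x)\le d(x,L)$, so $\tau\le\sigma\le T$.

We recall the standard estimates, calling $T$ consecutive steps a *sweep*. Under the ordinary cyclic control, $\phi_{t(k)}(x^0)\le s_0+\dots+s_k$ for $k<T$. Hence $\sigma d_0^2\le T^2\sum_{k<T}s_k^2$, and

$$d_T^2\le\exp(-\epsilon^2\sigma/T^2)\,d_0^2.\tag{2.5}$$

The order $\sigma/T^2$ is sharp (Example 5.1). Averaging all $T$ block steps costs one sweep and gives the exponent $\epsilon^2\sigma/T$. If instead the $t(k)$ are independent and uniformly distributed, $x^0$ is fixed, and $\lambda_k$ does not depend on later draws, then (2.4) gives the estimate familiar from [9, 11, 15]:

$$\mathbb E\,d_T^2\le\exp(-\epsilon^2\sigma)\,d_0^2.\tag{2.6}$$

Selecting the block with the largest $\phi_t(x^k)$ also gives this exponent, but it requires the residuals of all blocks at every step.

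## 3. The universal cyclic control

A *word* is a finite list of indices from $\{1,\dots,T\}$. Given $m\ge T\ge2$, let $P$ be the least integer greater than 1 with

$$P\ge500\,Tm^3\ln P,$$

and put $\ell=\ln P$. The number $m^{26}$ satisfies this inequality. Hence $\ell\le26\ln m$ and $P=O(Tm^3\ln m)$. Also $P\ge8000$. Define

$$R=\max\left\{\min\Big\{\sigma,\frac1{r\ln m}\Big\},\ \frac{\tau}{\ln^2m}\right\}.\tag{3.1}$$

**THEOREM 3.1.** *There is an absolute constant $c>0$ such that, for any $m\ge T\ge2$, all words of length $P$, except for a fraction of at most $P^{-m^2}$, have the following property. For every system with $m$ rows and $T$ blocks, in any number of unknowns, for all weights and relaxation parameters such that Assumption* 2.1 *holds, and for every $x^0$, the $P$ steps of Algorithm* 2.1 *along the word satisfy*

$$d_P^2\le\exp(-c\,\epsilon^2RP/T)\,d_0^2.\tag{3.2}$$

*If such a word is repeated cyclically, then every sequence generated under Assumption* 2.1 *converges to a point $x^*\in L$, and*

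$$\|x^k-x^*\|^2\le4\exp\big(-c\,\epsilon^2R(k-P)/T\big)\,d_0^2\quad\text{for all }k\ge0.\tag{3.3}$$

We call these words *universal*. When $\sigma\le1/(r\ln m)$, the exponent in (3.2) is that of (2.6) up to an absolute constant, for blocks of any size. This improves (2.5) by a factor of order $T^2$. For one-row blocks, $\tau=\sigma$, and the exponent is within $O(\ln^2m)$ of (2.6) for every consistent system.

We do not obtain the order $\sigma$ for well-conditioned systems with large blocks, and we do not know whether the logarithms are necessary. Appending $\lceil P/T\rceil$ ordinary sweeps to a universal word secures the better of (2.5) and (3.2), up to a factor 3 in the exponent per sweep. The constant $c$ given by the proof is small and the period is long, so the theorem describes attainable rates and makes no claim about practical performance.

The proof does not exhibit a universal word, but it leads to an explicit control. Call a control *normal* if, for every $N$, each word of length $N$ has asymptotic frequency $T^{-N}$ among the consecutive disjoint segments of length $N$. An example is Champernowne's sequence, formed by writing the positive integers in base $T$ one after another and adding 1 to each digit; see [7] and [5, Chapter 4].

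**COROLLARY 3.2.** *Under Assumption* 2.1 *and a normal control, for any $m$ and $n$, every sequence generated by Algorithm* 2.1 *converges to a point $x^*\in L$, and*

$$\limsup_{k\to\infty}\|x^k-x^*\|^{2/k}\le\exp\big(-c\,\epsilon^2R/(2T)\big).$$

For the first term in (3.1), shorter words suffice when some of the data are fixed in advance. Put

$$\theta_N=\frac{\epsilon^2}{2500}\min\{1,N\sigma/T\}.$$

**THEOREM 3.3.** *Fix $A$, the blocks, and the weights, and let $N=\lceil200\,Tm\ell\rceil$. All words of length $N$, except for a fraction of at most $1/P$, satisfy*

$$d_N^2\le e^{-\theta_N}d_0^2$$

*for all $b$, $x^0$, and $\{\lambda_k\}$ for which Assumption* 2.1 *holds. If $b$ is also fixed, the same is true with $N=\lceil200\,Tr\ell\rceil$.*

## 4. Proofs of the convergence theorems

We first sort all systems into finitely many classes. We then show that, within one class, few words allow a slow run. All probabilities refer to a uniformly distributed word.

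Call a system, with its weights, *standard* if it satisfies (2.1), its blocks consist of consecutive rows, each $M_t$ has unit diagonal, and $A$ has exactly $r$ columns. Every system satisfying (2.1) can be put in this form. We discard the component of $x$ in the null space of $A$, which never changes, and use orthonormal coordinates in the row space. We then multiply the $i$th inequality by $\sqrt{(M_t)_{ii}}$ and rescale $M_t$ accordingly. These operations preserve the iteration and the values of $\phi_t$, $\chi_t$, and $d_k$.

In a standard system the entries of $M_t$ lie in $[0,1]$. Also $\|a^i\|\le1$, because $\langle a^i,x\rangle-b_i\le\phi_t(x)\le\phi_t(0)+\|x\|$ for $i\in B_t$.

By *rescaling with center $o$ and unit $\delta>0$* we mean the substitution $x\mapsto(x-o)/\delta$. It replaces $b$ by $(b-Ao)/\delta$ and divides $\phi_t$, $\chi_t$, $s_k$, and $d_k$ by $\delta$. It preserves standardness, $\sigma$, $\tau$, and the relaxation parameters.

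Let $\hat b_i$ be the point of $[-P^2,P^2]$ nearest to $b_i$. The *type* of a standard system consists of $r$, the block sizes, and the integer parts of $P^5$ times each entry of $A$, of the $M_t$, and of $\hat b$. The system is *tame* if $b_i\ge-P^2$ for all $i$.

For each type that contains a tame system, fix one such system and call it the *model*. We denote its rows by $\tilde a^i$ and its violation functions by $\tilde\phi_t$ and $\tilde\chi_t$. A *model step* is a step of Algorithm 2.1 for the model with relaxation parameter 1.

**LEMMA 4.1.** *A tame system and the model of its type satisfy $|\phi_t(z)-\tilde\phi_t(z)|\le1$ and $|\chi_t(z)-\tilde\chi_t(z)|\le1$ whenever $\|z\|\le P^2$.*

*Proof.* The number $v_i=(\langle a^i,z\rangle-b_i)_+$ lies in $[0,2P^2]$ and is unchanged when $b_i$ is replaced by $\hat b_i$. The same holds for its counterpart $\tilde v_i$ in the model. Hence

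$$|v_i-\tilde v_i|\le(\sqrt m\,P^2+1)P^{-5}\le2\sqrt m\,P^{-3}\le1,$$

which settles $\chi_t$. Comparing the two quadratic forms term by term gives

$$|\phi_t(z)-\tilde\phi_t(z)|^2\le|\phi_t(z)^2-\tilde\phi_t(z)^2|\le m^2(4+8\sqrt m)/P\le1.\qquad∎$$

The next lemma replaces continuity of the iteration. It is also what allows arbitrary relaxation parameters.

**LEMMA 4.2.** *Let $x^k\mapsto x^{k+1}$ be a step for a tame system with block $t$, and let $y\mapsto y^+$ be the model step with the same block. If $\|x^k\|,\|y\|\le P^2$, then*

$$\|x^{k+1}-y^+\|^2\le\|x^k-y\|^2-\tfrac12\tilde\phi_t(y)^2+26s_k^2+9.$$

*Proof.* Write $x=x^k$, $s=s_k$, and $p=\tilde\phi_t(y)$. By Lemma 2.1, $x^{k+1}=x-\alpha g$ and $y^+=y-ph$, where $0\le\alpha\le s$ and $g,h$ are the respective subgradients, both of norm at most 1. By Lemma 4.1,

$$\langle g,y-x\rangle\le\phi_t(y)\le p+1,\qquad \langle h,x-y\rangle\le\tilde\phi_t(x)-p\le s+1-p.$$

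Therefore

$$\begin{aligned}\|x^{k+1}-y^+\|^2-\|x-y\|^2&\le2s(p+1)+2p(s+1-p)+(s+p)^2\\&=-p^2+(6s+2)p+s^2+2s\\&\le-\tfrac12p^2+19s^2+14s+2.\end{aligned}$$

Finally, $14s\le7s^2+7$. ∎

We also need a standard exponential inequality.

**LEMMA 4.3.** *For $0\le k<N$, let $f_k:\{1,\dots,T\}\to[0,1]$ be determined by $t(0),\dots,t(k-1)$. For any $u>0$, the event*

$$\frac{0.6}{T}\sum_{k<N}\sum_{t=1}^Tf_k(t)-\sum_{k<N}f_k(t(k))\ge u\tag{4.1}$$

*has probability at most $e^{-u}$.*

*Proof.* We have $e^{-\xi}\le1-0.6\,\xi$ on $[0,1]$. Given the earlier indices, the mean of $e^{-f_k(t(k))}$ is therefore at most $\exp(-\frac{0.6}T\sum_tf_k(t))$. So the exponential of the left side of (4.1) has mean at most 1, and Markov's inequality applies. ∎

**DEFINITION 4.1.** *Let $N\le P$, and let $x^0,\dots,x^N$ be a run of Algorithm* 2.1 *for a standard system, with any positive relaxation parameters, such that $\sum_{k<N}s_k^2\le N$.*

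(i) *The run is a* stall of the first kind *if $\|x^0\|\le P$ and*

$$\sum_t\phi_t(z)^2\ge256\,T\quad\text{whenever }\|z-x^k\|\le6\sqrt N\text{ for some }k<N.$$

(ii) *The run is a* stall of the second kind *if the system is tame, $\|x^0\|\le2\sqrt N$, and, for all $k<N$,*

$$\max_t\chi_t(x^k)\le\sqrt N,\qquad\sum_t\chi_t(x^k)^2\ge10^4\ell^2T.$$

In either case $\sum_ks_k\le N$, so $\|x^k\|\le2P$. Thus Lemmas 4.1 and 4.2 apply, for a tame system, at all points within $7\sqrt N$ of the run. The error terms $26s_k^2+9$ add up to at most $35N$.

**PROPOSITION 4.4.** *Fix a type, and let $r\le N\le P$. The probability that some system of this type has a stall of the first kind along a word of length $N$ is at most $2P^{2r}e^{-N/(4T)}$.*

*Proof.* The word omits a block with probability at most $Te^{-N/T}\le P^{2r}e^{-N/(4T)}$. Suppose that it contains every block and carries a stall. For $i\in B_{t(k)}$,

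$$-b_i\le\phi_{t(k)}(0)\le s_k+\|x^k\|\le P^2.$$

So the system is tame, and the model exists.

Let $y^0\in\mathbb Z^r$ be a lattice point nearest to $x^0$. There are at most $(2P+1)^r\le P^{2r}$ possibilities for $y^0$, and $\|x^0-y^0\|^2\le N$. Generate $y^1,y^2,\dots$ by model steps along the word. By Lemma 4.2 and induction,

$$\|x^k-y^k\|^2+\frac12\sum_{j<k}\tilde\phi_{t(j)}(y^j)^2\le36N\qquad(k\le N).\tag{4.2}$$

Definition 4.1(i) now gives $\sum_t\phi_t(y^k)^2\ge256\,T$ for $k<N$. By Lemma 4.1 and the triangle inequality in $\mathbb R^T$, $\sum_t\tilde\phi_t(y^k)^2\ge225\,T$.

Put $f_k(t)=\min\{1,\tilde\phi_t(y^k)^2/(225\,T)\}$. Then $\sum_tf_k(t)\ge1$ for each $k$, while (4.2) gives $\sum_kf_k(t(k))\le0.32\,N/T$. Hence (4.1) holds with $u=N/(4T)$. For a fixed $y^0$, the function $f_k$ is determined by the model and $t(0),\dots,t(k-1)$. Apply Lemma 4.3 and sum over $y^0$. ∎

For stalls of the second kind we avoid the factor $P^{2r}$. The auxiliary run starts at the origin and is corrected whenever it misses a large violation.

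**PROPOSITION 4.5.** *Fix a type, and let $N\le P$. The probability that some system of this type has a stall of the second kind along a word of length $N$ is at most $P^{-40}$.*

*Proof.* We may assume that the model exists. Let $\gamma$ range over the powers of 2 in $[1,2\sqrt N]$. There are at most $\ell$ of them. For each $\gamma$ put $q=\lfloor160N/\gamma^2\rfloor\ge40$.

A *script* is a list of at most $q$ pairs $(k,i)$, with $0\le k<N$ and $1\le i\le m$, repetitions allowed. There are at most $(Nm+1)^q\le P^{2q}$ scripts. A script and a word determine a sequence as follows. Start from $y^0=0$. At time $k$, add $\frac\gamma2\tilde a^i$ to $y^k$ for each pair $(k,i)$ in the script, and call the result $\bar y^k$. Obtain $y^{k+1}$ from $\bar y^k$ by the model step with block $t(k)$.

Let $f_k(t)=1$ if $\tilde\phi_t(\bar y^k)\ge\gamma/2$, and $f_k(t)=0$ otherwise. Apply Lemma 4.3 with $u=4q\ell$, and sum over scripts and over $\gamma$. Outside an event of probability at most $\ell P^{-80}\le P^{-40}$, every $\gamma$ and every script satisfy

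$$\frac{0.6}T\sum_{k,t}f_k(t)\le\sum_kf_k(t(k))+\frac{640\,\ell N}{\gamma^2}.\tag{4.3}$$

We show that a word with this property carries no stall of the second kind.

Suppose that it does, and fix $\gamma$. We construct a script from the stall. At time $k$, let $y$ be the current auxiliary point. As long as some block satisfies

$$\tilde\chi_t(x^k)\ge\gamma\quad\text{and}\quad\tilde\phi_t(y)<\gamma/2,$$

choose a row $i\in B_t$ attaining $\tilde\chi_t(x^k)$, record $(k,i)$, and add $\frac\gamma2\tilde a^i$ to $y$. Before this addition, $\langle\tilde a^i,x^k-y\rangle\ge\gamma/2$, because $\tilde\chi_t\le\tilde\phi_t$. Since $\|\tilde a^i\|\le1$, the addition lowers $\|x^k-y\|^2$ by at least $\gamma^2/4$. When no such block remains, take the model step.

Initially $\|x^0-y^0\|^2\le4N$. By Lemma 4.2 and induction, the squared distance between the two sequences never exceeds $39N$, and

$$\frac{\gamma^2}4\,(\text{number of recorded pairs})+\frac12\sum_k\tilde\phi_{t(k)}(\bar y^k)^2\le39N.$$

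So at most $q$ pairs are recorded, and $\sum_kf_k(t(k))\le320N/\gamma^2$. By construction, $f_k(t)=1$ whenever $\tilde\chi_t(x^k)\ge\gamma$. Thus (4.3) yields

$$\#\{(k,t):\tilde\chi_t(x^k)\ge\gamma\}\le1600\,\ell NT/\gamma^2.$$

This holds for every $\gamma$. Each value $\tilde\chi_t(x^k)$ is at most $2\sqrt N$, so it is either less than 1 or lies in one of the intervals $[\gamma,2\gamma)$. Consequently,

$$\frac1{NT}\sum_{k,t}\tilde\chi_t(x^k)^2\le1+6400\,\ell^2.$$

By Lemma 4.1, the corresponding mean of $\chi_t(x^k)^2$ is at most $(82\,\ell)^2$. This contradicts Definition 4.1(ii). ∎

The next lemma connects slow convergence with stalls.

**LEMMA 4.6.** *Let Assumption* 2.1 *hold, let $0<\theta\le1$, and suppose that $d_N^2\ge e^{-\theta}d_0^2>0$. After rescaling with any center and with the unit $\delta=d_0\sqrt{\theta/(\epsilon^2N)}$,*

$$\sum_{k<N}s_k^2\le N,\qquad\frac{\epsilon^2N}{4\theta}\le d_k^2\le\frac{\epsilon^2N}{\theta}\quad(0\le k\le N).\tag{4.4}$$

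*If $\theta=\theta_N$, the displayed condition of Definition* 4.1(i) *also holds.*

*Proof.* Before rescaling, (2.4) gives $\epsilon^2\sum_ks_k^2\le\theta d_0^2$ and $d_0^2/4\le d_k^2\le d_0^2$. This is (4.4). If $\theta=\theta_N$, then after rescaling $d_k\ge25\max\{\sqrt N,\sqrt{T/\sigma}\}$. A point $z$ within $6\sqrt N$ of $x^k$ has $d(z,L)\ge19\sqrt{T/\sigma}$, so $\sum_t\phi_t(z)^2\ge361\,T$. ∎

To count types we use a standard consequence of Sauer's lemma [14]. Given $H$ linear forms on $\mathbb R^D$, the set of those forms that are nonnegative at a point takes at most $(H+1)^D$ values as the point varies.

*Proof of Theorem* 3.1. Put $N^*=\lceil200\,Tm\ell\rceil$. For $N\le N^*$, let $J=\lfloor P/N\rfloor$, and divide the first $JN$ positions of a word into $J$ consecutive *windows* of length $N$. The choice of $P$ gives $J\ge2m^2$.

*Step 1: The exceptional words.* Consider all lists of $J$ standard systems that have the same matrix, blocks, and weights, and right-hand sides $v/\delta_0,\dots,v/\delta_{J-1}$, where $v\in\mathbb R^m$ and $\delta_j>0$. We count the resulting lists of types.

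For the rank, block sizes, matrix, and weights there are at most

$$m2^m(2P^5+1)^{m^2}(P^5+1)^{m^2}\le P^{12m^2}$$

possibilities. The rest is determined by which of the forms $P^5v_i-h\delta_j$ are nonnegative, where $h$ is an integer with $|h|\le P^7$. These are fewer than $P^9$ linear forms in $m+J$ variables. So there are at most $P^{12m^2+9(m+J)}\le P^{17m^2+9J}$ lists of types.

Fix $N$, a list of types, and one of the two kinds of stall. For the first kind, require that $N\ge200\,Tr\ell$. Call window $j$ *bad* if some system of the $j$th type has a stall of that kind along it. By Propositions 4.4 and 4.5, each window is bad with probability at most $P^{-40}$. The windows are independent, so at least $J/2$ of them are bad with probability at most $2^JP^{-20J}$.

Call a word *exceptional* if this happens for some choice of $N$, list, and kind. For each $N$ and kind, the probability is at most $P^{17m^2-10J}\le P^{-3m^2}$. The fraction of exceptional words is thus at most $2P\cdot P^{-3m^2}\le P^{-m^2}$.

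*Step 2: Runs along a nonexceptional word.* Take such a word, a standard system, and a run satisfying Assumption 2.1. We may assume that $d_P>0$. Consider two choices of parameters:

(a) $N=\lceil200\,Tr\ell\rceil$ and $\theta=\theta_N$;

(b) $N=\lceil4\cdot10^4\ell^2T/\tau\rceil$ and $\theta=\epsilon^2$, provided that this $N$ is at most $N^*$.

We claim that in both cases

$$\ln(d_0^2/d_P^2)>\theta J/2\ge\theta P/(4N).\tag{4.5}$$

Suppose that the first inequality fails. Then at least $J/2$ windows are *slow*, meaning that $d_{(j+1)N}^2\ge e^{-\theta}d_{jN}^2$. Rescale window $j$ with center $x^P$ and unit $\delta_j=d_{jN}\sqrt{\theta/(\epsilon^2N)}$. The resulting systems form a list as in Step 1, with $v=b-Ax^P$.

In case (a), (2.4) gives $\epsilon^2s_k^2/d_k^2\le\ln(d_k^2/d_{k+1}^2)$. By the Cauchy–Schwarz inequality,

$$\|x^{jN}-x^P\|\le d_{jN}\sum_{k=jN}^{P-1}\frac{s_k}{d_k}\le d_{jN}\sqrt{\frac{P\theta J}{2\epsilon^2}}\le P\delta_j.$$

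Together with Lemma 4.6, this shows that each slow window carries a stall of the first kind.

In case (b), consider a slow window in its rescaled variables. By (4.4), $N/4\le d_k^2\le N$ throughout the window. By (2.4), its first point has norm at most $2\sqrt N$. The origin is the image of $x^P$, so it is within $\sqrt N$ of the solution set. Hence $b_i\ge-\sqrt N$, and the system is tame. Finally,

$$\chi_t(x^k)\le d_k\le\sqrt N,\qquad\sum_t\chi_t(x^k)^2\ge\tau N/4\ge10^4\ell^2T.$$

So each slow window carries a stall of the second kind.

In both cases the word would be exceptional. This proves (4.5).

*Step 3: The rate.* With an absolute constant $c_1>0$, cases (a) and (b) of (4.5) give, respectively,

$$\ln\frac{d_0^2}{d_P^2}\ge c_1\epsilon^2\frac PT\min\Big\{\sigma,\frac1{r\ell}\Big\},\qquad \ln\frac{d_0^2}{d_P^2}\ge c_1\epsilon^2\frac PT\,\frac\tau{\ell^2}.$$

If (b) is unavailable, then $\tau/\ell^2<200/(m\ell)$. Since $\tau\le\sigma$ and $r\le m$, the second estimate then follows from the first, with $c_1/200$ in place of $c_1$. As $\ell\le26\ln m$, we obtain (3.2).

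Under cyclic repetition, (3.2) applies to every period, so $d_k\to0$. By (2.4), the sequence is Cauchy, and its limit $x^*\in L$ satisfies $\|x^k-x^*\|\le2d_k$. This gives (3.3). ∎

*Proof of Corollary* 3.2. Cut the control into segments of length $P$. The universal segments have asymptotic frequency greater than $1/2$. Apply (3.2) to these, and use the monotonicity of $d_k$ on the others. Conclude by (2.4) as above. ∎

*Proof of Theorem* 3.3. Suppose that a run violates the estimate. Rescale it as in Lemma 4.6, with $\theta=\theta_N$ and center $x^0$. The result is a stall of the first kind.

With the matrix and weights fixed, at most $(2P^7+1)^m\le P^{8m}$ types can occur. By Proposition 4.4, the fraction of words concerned is at most $2P^{8m+2r-50m}\le1/P$.

If $b$ is also fixed, the type is determined by which of the numbers $P^5(b_i-\langle a^i,x^0\rangle)-h\delta$, $|h|\le P^7$, are nonnegative. These are linear forms in $(1,x^0,\delta)\in\mathbb R^{r+2}$. So at most $P^{9(r+2)}\le P^{27r}$ types occur, and the fraction is at most $2P^{27r+2r-50r}\le1/P$. ∎

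## 5. Lower bounds

We first confirm that no control can guarantee an exponent of larger order than $\sigma$ per sweep, and that (2.5) is sharp. Related examples appear in [13, 16].

*Example* 5.1. Let $T\ge3$. In $\mathbb R^2$, take the lines through the origin at angles $\alpha_t=\eta\cos(2\pi t/T)$, where $\eta>0$ is small. Block $t$ consists of the two inequalities, with unit normals, that define line $t$, and $M_t=I$. Then $L=\{0\}$ and, as $\eta\to0$,

$$\sigma=\tau=\tfrac12\Big(T-\Big|\sum_te^{2\mathrm i\alpha_t}\Big|\Big)=(1+o(1))\,T\eta^2/2.$$

Take $\lambda_k=1$ and $x^0\ne0$ on line $T$. A step from line $t$ to line $t'$ multiplies $d_k$ by $\cos(\alpha_t-\alpha_{t'})$. Under any control, $\ln d_k^2$ therefore falls by at most $(8+o(1))\sigma$ per sweep. Under the ordinary cyclic control, consecutive angles differ by at most $2\pi\eta/T$, and the fall is at most $(8\pi^2+o(1))\sigma/T^2$.

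Next we show that a long period is unavoidable.

**PROPOSITION 5.1.** *Let $T\ge16$ and $q=\lfloor T/8\rfloor$. For every control of period $p\le q^2$ that uses all $T$ indices, there is a consistent system with one-row blocks and $\sigma\ge q^2/(4p)$, and a run with $\lambda_k=5/4$ satisfying Assumption* 2.1 *with $\epsilon=3/4$, such that*

$$d_{jp}^2\ge e^{-45jp/T}d_0^2>0\quad\text{for all }j\ge0.$$

Thus a periodic control that guarantees an exponent of order $\sigma/\ln^2m$ per sweep for all systems with $T=m$ must have period at least of order $m^2/\ln^2m$.

*Proof.* Extend the control periodically to $\mathbb Z$. Let $F_i(k)$ be the least $k'>k$ such that $t(k+1),\dots,t(k')$ contain $i$ distinct indices. The function $F_i$ is nondecreasing.

Put $k_1=F_{2q+1}(0)<p$. As long as $k_j<p$, choose $k_{j+1}=F_i(k_j)$, with $q<i\le2q$, so that $t(k_{j+1})$ differs from $t(k_1),\dots,t(k_j)$. This is possible because $jq<k_j<p\le q^2$, so that $j<q$. Let $k_n$ be the first of these times that is at least $p$. Then $2\le n\le\min\{q,2p/q\}$. Put $k_{n+1}=k_1+p$, and note that

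$$p\le k_n\le F_{2q}(p)<F_{2q+1}(p)=k_{n+1}.$$

For every $j\le n$, the set $I_j$ of indices used strictly between $k_j$ and $k_{j+1}$ thus has at most $2q$ elements and does not contain $t(k_{j+1})$.

We assign inequalities in $\mathbb R^n$ to the indices, with weights $1/\|a^i\|^2$ and with coordinates numbered modulo $n$. The index $t(k_{j+1})$ receives $x_j-\frac12x_{j+1}\le0$. Let $h=\lfloor q/n\rfloor$. For each $j$, assign $x_j\le0$ to $h$ unused indices outside $I_j$. This is possible because at most $n+nh\le2q$ indices are assigned in these two stages. Distribute the inequalities $-x_j\le0$ over the remaining indices, at least $h$ for each $j$. Then $L=\{0\}$ and $\sigma\ge h\ge q/(2n)\ge q^2/(4p)$.

A positive multiple of the unit vector $e_j$ violates no inequality with index in $I_j$. The step at time $k_{j+1}$ maps $e_j$ to $\frac12e_{j+1}$. Hence there is a run that moves through positive multiples of $e_1,\dots,e_n$ and is multiplied by $2^{-n}$ in each period. Since $n\le2p/q\le32p/T$ and $32\ln4<45$, the estimate follows. ∎

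For inequalities, knowing the matrix does not remove this obstruction.

*Example* 5.2. Let $T$ and $q$ be as above, and let $\nu\ge2$. Take unknowns $x_{n,j}$, where $2\le n\le\nu$ and $j$ is taken modulo $n$. Let every block consist of all the rows $x_{n,j}$, $-x_{n,j}$, and $x_{n,j}-\frac12x_{n,j+1}$. With $M_t=I/5$, condition (2.1) holds.

Given a control of period $p\le\min\{q^2,q\nu/2\}$ that uses all blocks, take $n$, $k_j$, and $I_j$ from the preceding proof. Give the rows of the first two forms the right-hand side 0, except that $x_{n,j}$ gets 1 in the blocks of $I_j\cup\{t(k_{j+1})\}$. Give the rows of the third form the right-hand side 1, except that $x_{n,j}-\frac12x_{n,j+1}$ gets 0 in block $t(k_{j+1})$.

Then $L=\{0\}$ and $\sigma\ge(T-2q-1)/5\ge T/10$. With $\lambda_k=5$, $\epsilon=1/5$, and $\|x^0\|\le1$, the run of Proposition 5.1 is reproduced. Its exponent per sweep is at most 45, while that of (2.6) is at least $T/250$. For a consistent system of equations with identical blocks and weights, by contrast, the control has no effect at all.

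## 6. Applications

For diagonal weights, (2.1) holds whenever the spectral radius of each $A_t^\top M_tA_t$ is at most 1. Every choice $\lambda_k\in[\epsilon,2-\epsilon]$ then satisfies (2.2). In the following examples we assume such a choice and a consistent system. For given $m$ and $T$, the same universal word serves all the methods.

*Example* 6.1. In BICAV, row $i\in B_t$ has the weight $1/\sum_js_j^t(a_j^i)^2$, where $s_j^t$ counts the nonzero entries in column $j$ of $A_t$. The required spectral bound is due to Lent; see [6, Lemma 7.1 and Corollary 7.1]. Thus (3.3) adds a rate to [6, Theorem 7.2]. If the blocks have at most $\beta$ rows, then by (2.3) the exponent per sweep is at least

$$c\,\epsilon^2\max\left\{\min\Big\{\sigma,\frac1{r\ln m}\Big\},\ \frac\sigma{\beta\ln^2m}\right\}.$$

The same holds for the block-Cimmino method [6, Example 7.3].

*Example* 6.2. Block simplified SART uses a fixed positive diagonal column scaling $D$. In the variables $D^{-1/2}x$ it is an instance of Algorithm 2.1 with diagonal weights, and the spectral bound is [6, (7.18)]. The estimate of Example 6.1 therefore holds, with distances and $\sigma$ measured in the norm $\|\cdot\|_{D^{-1}}$.

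*Example* 6.3. With $T=m$ and weights $1/\|a^i\|^2$, Algorithm 2.1 is the relaxation method of Agmon, Motzkin, and Schoenberg. If $L_i$ is the half-space defined by row $i$, then

$$\sigma=\tau=\inf_{x\notin L}\ \sum_id(x,L_i)^2\big/d(x,L)^2.$$

Theorem 3.1 gives one periodic ordering, depending only on $m$, for which

$$\|x^k-x^*\|^2\le4\exp\left(-\frac{c\,\epsilon^2\sigma\,(k-P)}{m\ln^2m}\right)d(x^0,L)^2$$

for every consistent system of $m$ inequalities and every starting point. The corresponding denominator is $m^3$ in the cyclic estimate (2.5) and $m$ in the randomized estimate (2.6).
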